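\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{parskip}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{flushleft}
{\LARGE\bf Sharp Limits on Orienting Causal Networks by Functional Dependency}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

\textsc{FunChisq} rests on the principle that an interaction points in the direction closer to a function. We determine how well any acyclic network can obey this principle in the worst case. Take variables with at most $k$ levels, and any set of interactions whose Gini residual is more than $\rho$ times larger backward than forward. The fraction of them that the best causal ordering may have to reverse has three regimes. For $1\le\rho\le\frac12\log_2k-1$ it is of order $1/\rho$. For $\rho=c\log_2k$ with fixed $\frac12<c<1/\ln4$ and $k\to\infty$, it is $k^{-\beta(c)+o(1)}$, where $\beta(c)>1$ is given by a delay differential equation. Beyond $(1+o(1))\log_2k/\ln4$ it is zero, and the direction can then be read from a R\'enyi entropy of the marginals. Asymptotically, therefore, a margin large enough to exclude contradictions already makes the joint table unnecessary for choosing the direction.

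\section{Introduction}

\citet{ZS} introduced the functional chi-square test, \textsc{FunChisq}, to infer directed biological networks from contingency tables. Their optimality theorem bounds the statistic in terms of the column marginal, with equality exactly when the column variable is a function of the row variable. Observed tables are rarely exact functions, so the method is meant to prefer the direction that comes closer to one. Later work added an exact null distribution \citep{Zhong,Nguyen} and corrections for bias from the marginals \citep{Kumar}.

These results concern one table at a time. In a network, the preferred directions must also fit together. Exact many-to-one functions always do, because each lowers the number of occupied levels. Approximate functions need not. If the preferred directions form a cycle, then every acyclic network contradicts one of them, regardless of the statistic and the sample size.

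A natural safeguard is to accept a direction only when it wins by a large factor $\rho$. We determine what this safeguard achieves for variables with at most $k$ levels. We construct networks that force reversals on every ordering, and we give orderings that asymptotically match these lower bounds. Two thresholds emerge, at about $0.5\log_2k$ and $0.721\log_2k$. In particular, no fixed factor is safe for all $k$. The results are worst-case statements about exactly known distributions, and the number of variables is unrestricted.

\section{Methods}

\subsection{The reversal rate of functional arrows}

Let $[p_{ij}]$ be the joint distribution of $X$ and $Y$, with row sums $p_i$ and column sums $q_j$. Empty rows are omitted from sums. Put
\[
G(Y)=1-\sum_jq_j^2,\qquad G(Y|X)=1-\sum_{i,j}\frac{p_{ij}^2}{p_i}.
\]
For an observed table with $n$ samples and $s$ columns, expanding the squares in the functional chi-square gives
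\begin{equation}\label{eq:fc}
\chi^2(f:X\to Y)=ns\,[\,G(Y)-G(Y|X)\,].
\end{equation}
The upper bound of \citet{ZS} is $nsG(Y)$. The \emph{residual} $G(Y|X)$ is thus the shortfall from their optimum, divided by $ns$. It vanishes exactly when $Y$ is a function of $X$.

For $\rho\ge1$, we call $X\to Y$ a \emph{$\rho$-arrow} if
\[
G(X|Y)>\rho\,G(Y|X).
\]
A \emph{$(k,\rho)$-network} is a finite family of jointly distributed variables, each with at most $k$ levels, together with a nonempty set of $\rho$-arrows among them. This set represents the interactions under study and need not contain every $\rho$-arrow. An ordering of the variables \emph{reverses} $X\to Y$ if it places $Y$ before $X$. The \emph{reversal rate} is
\[
\varepsilon_k(\rho)=\sup_{(k,\rho)\text{-networks}}\ \min_{\text{orderings}}\ \frac{\text{number of reversed arrows}}{\text{number of arrows}}.
\]
The ordering may depend on the entire joint distribution. A lower bound on $\varepsilon_k(\rho)$ therefore applies to every method that outputs an acyclic network.

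\subsection{Properties}

Write $c_*=1/\ln4\approx0.721$ and $F(a,b)=\max\{a-b,\ a/2\}$. For $\frac12\le c\le c_*$, define a continuous function $v$ by
\begin{equation}\label{eq:dde}
v(t)=1-\frac{t}{4c}\quad(0\le t\le1),\qquad
v'(t)=-\frac{F\big(v(t-1),v(t)\big)}{2c}\quad(t\ge1).
\end{equation}
For $c<c_*$ it has a first zero, which we denote by $1+\beta(c)$. The reversal rate behaves as follows.

\begin{description}
\item[Small factors:] For all $k$ and $\rho$ we have $\varepsilon_k(\rho)\le1/\rho$. If $\rho\le\frac12\log_2k-1$, then also $\varepsilon_k(\rho)\ge1/(2\rho+2)$. See Theorem~\ref{thm:small} in Appendix~\ref{app:small}.

\item[Intermediate factors:] For fixed $\frac12<c<c_*$, as $k\to\infty$,
\[
\varepsilon_k(c\log_2k)=k^{-\beta(c)+o(1)}.
\]
See Theorem~\ref{thm:mid} in Appendix~\ref{app:lower}. The exponent is continuous and exceeds 1. It tends to 1 as $c\downarrow\frac12$ and to infinity as $c\uparrow c_*$ (Proposition~\ref{prop:dde}).

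\item[Large factors:] For $k\ge3$, let $\alpha=1-1/\log_2k$ and
\begin{equation}\label{eq:rhok}
\rho_k=2+\left(\frac{2^{2-\alpha}-\alpha}{2-2^\alpha}\right)^{1/\alpha}=c_*\log_2k+O(\log\log k).
\end{equation}
Every $\rho_k$-arrow strictly lowers the R\'enyi entropy of order $\alpha$. Hence $\varepsilon_k(\rho)=0$ for $\rho\ge\rho_k$. See Theorem~\ref{thm:large} in Appendix~\ref{app:large}.
\end{description}

\subsection{An example}

Draw a random two-bit word. Let three variables display two, one and none of its leading bits, with these roles rotated at random. There are 12 equally likely samples. With suitable numbering, the pairs $(X_0,X_1)$, $(X_1,X_2)$ and $(X_2,X_0)$ all have the table in Figure~\ref{fig:ex}.

\begin{figure}[htbp]
\centering
\begin{tabular}{c|ccccccc}
\toprule
$X\backslash Y$&$\emptyset$&0&1&00&01&10&11\\
\midrule
$\emptyset$&0&0&0&1&1&1&1\\
0&2&0&0&0&0&0&0\\
1&2&0&0&0&0&0&0\\
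00&0&1&0&0&0&0&0\\
01&0&1&0&0&0&0&0\\
10&0&0&1&0&0&0&0\\
11&0&0&1&0&0&0&0\\
\bottomrule
\end{tabular}
\caption{{\bf The more functional direction runs around a triangle.} The residuals are $G(Y|X)=1/4$ and $G(X|Y)=1/3$. The functional chi-squares are $140/3$ forward and $119/3$ backward, with equal degrees of freedom.}
\label{fig:ex}
\end{figure}

\section{Results}

\subsection{Limits shared by all acyclic methods}

Table~\ref{tab:main} collects the three regimes. The lower bounds come from directed cycles of $\rho$-arrows. Whichever acyclic causal model generated such data, at least one arrow of the cycle fails to point from an ancestor to a descendant.

\begin{table}[htbp]
\centering
\caption{The regimes for $\rho=c\log_2k$, with $c>0$ fixed and $k\to\infty$.}
\label{tab:main}
\begin{tabular}{lccl}
\toprule
Range&Reversal rate&Shortest cycle&Ordering attaining the rate uses\\
\midrule
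$c<1/2$&$\Theta(1/\log k)$&$\Theta(\log k)$&the joint distribution\\
$1/2<c<c_*$&$k^{-\beta(c)+o(1)}$&$k^{\beta(c)+o(1)}$&randomized scores of the marginals\\
$c>c_*$&0&none&one entropy of each marginal\\
\bottomrule
\end{tabular}
\end{table}

The first transition is abrupt. Below $c=\frac12$, a contradiction needs only logarithmically many variables. Above it, a contradiction needs more than $k$.

This is also where the marginals begin to reveal direction. Below it, our cycles consist of identically distributed variables, so the marginals are no more useful than a coin toss. Above it, a randomized rule that sees only the marginals agrees with any given arrow with probability at least $1-k^{-\beta(c)+o(1)}$ (Proposition~\ref{prop:upper}). Past the second transition, a deterministic rule agrees with all arrows. The joint table is still needed to establish that a pair is a $\rho$-arrow, but not to say which way it points.

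\subsection{Evaluation of \textsc{FunChisq} and conditional entropy}\label{sec:dilute}

With two extra levels, every cycle can be made nearly noiseless, in such a way that \textsc{FunChisq} itself follows it. With probability $1-\zeta$, give all variables one common value, chosen uniformly from two new levels. With probability $\zeta$, use the original network. All residuals are multiplied by $\zeta$, and every variable has impurity $1-(1-\zeta)^2/2+O(\zeta^2)$. On $(k+2)\times(k+2)$ tables, Eq.~\eqref{eq:fc} gives
\[
\chi^2(f:X\to Y)-\chi^2(f:Y\to X)=n(k+2)\big[\zeta\{G(X|Y)-G(Y|X)\}+O(\zeta^2)\big],
\]
in terms of the original residuals. For small $\zeta$ this is positive on every arrow. As $\zeta\to0$, the ratio of each statistic to its upper bound tends to 1. All probabilities in our constructions can be taken rational, so the cycles occur in finite data sets.

Neither \textsc{FunChisq} nor Shannon entropy can replace the R\'enyi entropy in the last regime. Let $X$ be uniform on three levels and let $Y$ indicate the first. Then $X\to Y$ is a $\rho$-arrow for every $\rho$, but the statistic is $8n/9$ forward and $n$ backward.

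For Shannon entropy, give $X$ the probabilities $(1-2a,a,a)$. Form $Y$ by merging the last two levels and moving mass $\eta=a/(2\rho)$ from the first to a new level. This is a $\rho$-arrow. The conditional entropy is $2a\ln2$ backward and at least $\eta\ln((1-2a)/\eta)$ forward. For small $a$ it therefore prefers the reverse direction.

\section{Discussion}

\subsection{Related work on consistency of directions}

The decomposition in Eq.~\eqref{eq:fc} is the one behind the measure $\tau$ of \citet{GK}. \citet{Blobaum} justify comparing forward and backward regression errors for one nearly deterministic continuous pair, under an independence postulate. For deterministic invertible relations, the method of \citet{IGCI} reduces to comparing marginal entropies.

The closest work at the network level is that of \citet{Faller} and \citet{Jahn}. They use incompatibility among causal statements to detect errors, and the latter count feedback arcs as part of their score. They evaluate a given list of statements, whereas we bound the incompatibility that the functional criterion itself can produce. We know of no earlier determination of this rate or of either threshold.

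Several proof devices are borrowed. The random rotation in Appendix~\ref{app:small} is familiar from nontransitive random variables \citep{Usiskin}. Sharing random samples among all vertices follows the rounding method of \citet{KT}. Lemma~\ref{lem:split} separates correct from incorrect predictions, as in Fano's inequality; see \citet{SV} for R\'enyi versions. The proof that $v$ has a zero adapts the classical argument for the $1/e$ oscillation criterion \citep{GL}. Obstructions to realizing local marginals exactly on a ring were studied by \citet{GKLS}; Lemma~\ref{lem:close} avoids them by allowing a small error.

\subsection{Generalization to normalized residuals}

For non-constant variables, one may compare $1-\tau=G(Y|X)/G(Y)$ in the two directions. Let $\tilde\varepsilon_k(\rho)$ be the resulting rate. For $\rho\ge3$ and $k\ge4$,
\[
\varepsilon_{k-2}(\rho)\le\tilde\varepsilon_k(\rho)\le\varepsilon_k(\rho-2),
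\]
so both thresholds and the exponent $\beta$ are unchanged.

The first inequality follows from Section~\ref{sec:dilute}, where all impurities tend to $\frac12$. For the second, a normalized $\rho$-arrow has $G(Y|X)<G(Y)/\rho$. By Lemma~\ref{lem:gini}, some function $f$ has $P(Y\ne f(X))\le G(Y|X)$. Since $G(Y)$ is the probability that two independent copies of $Y$ differ, $G(Y)\le G(X)+2G(Y|X)$. Thus $G(X)/G(Y)\ge1-2/\rho$, and the pair is an ordinary $(\rho-2)$-arrow.

\subsection{Implications for quantization and marginal bias}

Finer quantization raises the factor needed to guarantee an acyclic result, in proportion to the number of bits retained. The results also limit how far dependence on the marginals can be treated as a removable bias. Any test that follows all $\rho_k$-arrows agrees, on those tables, with a comparison of marginal entropies.

\subsection{Future work}

Our bounds are far apart for small $k$. At the maximum of nine levels used by \citet{ZS}, Figure~\ref{fig:ex} gives a cycle for $\rho<4/3$, and Eq.~\eqref{eq:rhok} excludes cycles for $\rho\ge12$. The exact threshold there is open, as is the behavior inside the two transition windows.

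\appendix

\section{The reversal rate for small factors}\label{app:small}

\begin{proposition}\label{prop:prefix}
For integers $b,m\ge2$, there are identically distributed variables $X_t$, indexed by $t$ modulo $m+1$ and having fewer than $b^{m+1}$ levels, such that
\[
G(X_{t+1}|X_t)=\frac{1-b^{-m}}{m+1},\qquad G(X_t|X_{t+1})=\frac{m(1-1/b)}{m+1}.
\]
\end{proposition}

\begin{proof}
Take a uniform word of length $m$ over $b$ letters and an independent uniform $Z\in\{0,\dots,m\}$. Let $X_t$ be the prefix of length $(Z-t)\bmod(m+1)$.

A nonempty $X_t$ determines $X_{t+1}$. With probability $1/(m+1)$ it is empty, and then $X_{t+1}$ is uniform on $b^m$ words. Conversely, a full-length $X_{t+1}$ determines $X_t$, and any shorter value leaves $b$ equally likely possibilities.
\end{proof}

\begin{theorem}\label{thm:small}
For all $k\ge2$ and $\rho\ge1$, $\varepsilon_k(\rho)\le1/\rho$. If $\rho\le\frac12\log_2k-1$, then $\varepsilon_k(\rho)\ge1/(2\rho+2)$. If $\rho\to\infty$ and $\rho=o(\log k)$, then $\varepsilon_k(\rho)=(1+o(1))/\rho$.
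\end{theorem}

\begin{proof}
Draw one joint sample of all variables, and an independent unit-rate Poisson counting process $\Pi$. Give a variable the score $\Pi(-\ln p)$, where $p$ is the marginal probability of its sampled value. Repeat independently. Sort the variables in decreasing lexicographic order of their score sequences.

Fix a $\rho$-arrow $X\to Y$. In one round, let $P_+$ be the probability that $X$ scores higher and $P_-$ the probability that $Y$ does. An interval of length $z$ contains a Poisson point with probability $1-e^{-z}$. Since $p_{ij}\le\min(p_i,q_j)$,
\begin{align*}
P_-&=\sum_{i,j}p_{ij}\Big(1-\frac{q_j}{p_i}\Big)_+\le\sum_{i,j}p_{ij}\Big(1-\frac{p_{ij}}{p_i}\Big)=G(Y|X),\\
P_+&=\sum_{i,j}p_{ij}\Big(1-\frac{p_i}{q_j}\Big)_+\ge\sum_{i,j}p_{ij}\,\frac{p_{ij}}{p_i}\Big(1-\frac{p_i}{q_j}\Big)=G(X|Y)-G(Y|X)>0.
\end{align*}
The arrow is reversed with probability $P_-/(P_-+P_+)\le G(Y|X)/G(X|Y)<1/\rho$. Averaging over arrows proves the upper bound.

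For the lower bounds, take $m=\lceil\rho b/(b-1)\rceil$ in Proposition~\ref{prop:prefix}. This gives a cycle of $m+1$ $\rho$-arrows, and every ordering reverses at least one. For $b=2$ we have $m+1<2\rho+2\le\log_2k$. If $\rho\to\infty$ and $\rho=o(\log k)$, every fixed $b$ is eventually allowed, so $\liminf\rho\,\varepsilon_k(\rho)\ge1-1/b$.
\end{proof}

\section{Acyclicity for large factors}\label{app:large}

For a nonnegative vector $z$ with sum $|z|$, put
\[
\Gamma(z)=|z|-\frac{\sum_jz_j^2}{|z|}=\frac{\sum_{j\ne j'}z_jz_{j'}}{|z|},\qquad\Gamma(0)=0.
\]
Summing $\Gamma$ over the rows of a table gives $G(Y|X)$. Summing over the columns gives $G(X|Y)$.

\begin{lemma}\label{lem:gini}
Raising one entry of $z$ by $a$ raises $\Gamma(z)$ by an amount in $[0,2a]$. If $z\ne0$ and $e=|z|-\max_jz_j$, then
\[
e\max\{1,\ 2(1-e/|z|)\}\le\Gamma(z)\le2e.
\]
\end{lemma}

\begin{proof}
The $j$th partial derivative is the squared distance from $z/|z|$ to the $j$th unit vector, so it lies in $[0,2]$. This also gives $\Gamma(z)\le2e$. The lower bounds follow from $\sum z_j^2\le|z|\max z_j$ and $\sum_{j\ne j'}z_jz_{j'}\ge2e\max z_j$.
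\end{proof}

For a given table, write $g=G(Y|X)$ and $\delta=G(X|Y)$. Let $\Gamma_i$ be the value of $\Gamma$ on row $i$, let $e_i=p_i-\max_jp_{ij}$, and let $\eta=\sum_ie_i$. Lemma~\ref{lem:gini} gives $\eta\le g\le2\eta$. Put $H(x,y)=2xy/(x+y)$.

\begin{lemma}\label{lem:split}
Let $X,Y$ have at most $k$ levels. Let $\phi$ be concave and nondecreasing on $[0,\infty)$, differentiable on $(0,\infty)$, with $\phi(0)=0$. Write $\Phi(X)=\sum_i\phi(p_i)$. There is a list of at most $k$ pairs $(x,y)$, with $0<y\le\min(x,\delta)$ and $\sum H(x,y)\ge\delta-2g$, such that
\[
\Phi(X)-\Phi(Y)\ge A-B,
\]
where
\[
A=\sum_{(x,y)}[\phi(x)+\phi(y)-\phi(x+y)]\ge0,\qquad B=k\phi(\eta/k)-\sum_ie_i\phi'(p_i).
\]
\end{lemma}

\begin{proof}
Retain one largest entry $a_i$ in each row. Let $b_j$ be the retained mass in column $j$. Concavity gives $\phi(p_i)\ge\phi(a_i)+e_i\phi'(p_i)$. Subadditivity and Jensen's inequality give
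\[
\Phi(Y)\le\sum_j\phi(b_j)+\sum_j\phi(q_j-b_j)\le\sum_j\phi(b_j)+k\phi(\eta/k).
\]
In each column, add up the retained entries in decreasing order. At each addition, record the running sum $x$ and the next entry $y$. By telescoping, $A=\sum_i\phi(a_i)-\sum_j\phi(b_j)$, which proves the inequality.

On the retained part of column $j$, $\Gamma$ equals $\sum2xy/b_j\le\sum H(x,y)$, with sums over the pairs of that column. Restoring the other entries raises the total over all columns by at most $2\eta\le2g$. Hence $\sum H(x,y)\ge\delta-2g$. Finally, $y$ is at most $b_j$ minus the largest retained entry of its column, which is at most $\delta$ by Lemma~\ref{lem:gini}.
\end{proof}

\begin{lemma}\label{lem:merge}
For $x,y>0$ and $0<\alpha<1$,
\[
x^\alpha+y^\alpha-(x+y)^\alpha\ge(2-2^\alpha)H(x,y)^\alpha.
\]
Moreover, $(x+y)\ln(x+y)-x\ln x-y\ln y\ge H(x,y)\ln4$.
\end{lemma}

\begin{proof}
By homogeneity, assume $x+y=1$. Since $(2-2^\alpha)2^\alpha=1-(2^\alpha-1)^2$, the first claim is equivalent to
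\[
(x^{-\alpha}-1)(y^{-\alpha}-1)\le(2^\alpha-1)^2.
\]
With $z=\ln(y/x)$ and $\psi(z)=\ln((1+e^z)^\alpha-1)$, this reads $\psi(z)+\psi(-z)\le2\psi(0)$.

Now $\psi'(z)=\alpha(1-x)/(1-x^\alpha)$, where $x=1/(1+e^z)$. The chord slope $(1-x^\alpha)/(1-x)$ decreases in $x$, so $\psi'$ decreases in $z$. Thus $\psi$ is concave, and the claim follows. Dividing the first inequality by $1-\alpha$ and letting $\alpha\to1$ gives the second.
\end{proof}

\begin{theorem}\label{thm:large}
Let $k\ge3$ and $\alpha=1-1/\log_2k$. For any $X,Y$ with at most $k$ levels,
\[
\sum_ip_i^\alpha-\sum_jq_j^\alpha\ge(2-2^\alpha)(\delta-2g)_+^\alpha-(2^{2-\alpha}-\alpha)g^\alpha.
\]
Consequently, sorting by decreasing R\'enyi entropy $(1-\alpha)^{-1}\ln\sum_ip_i^\alpha$ reverses no $\rho_k$-arrow.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:split} with $\phi(p)=p^\alpha$. Lemma~\ref{lem:merge} and subadditivity give $A\ge(2-2^\alpha)(\delta-2g)_+^\alpha$.

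If $\eta=0$, then $B=0$. Otherwise put $z_i=e_i/p_i\le\eta/p_i$. Since $k^{1-\alpha}=2$,
\[
B\le\eta^{\alpha-1}\sum_ie_i\,(2-\alpha z_i^{1-\alpha}).
\]
Let $\kappa=2-\alpha2^{\alpha-1}\ge1$. We have $2-\alpha z^{1-\alpha}\le\kappa\max\{1,2(1-z)\}$ on $[0,1]$. For $z\ge\frac12$, this follows from monotonicity. On $[0,\frac12]$, the left side is convex, the right side is linear, and the inequality holds at both ends. Lemma~\ref{lem:gini} and $\eta\ge g/2$ now give
\[
B\le\kappa\eta^{\alpha-1}g\le\kappa2^{1-\alpha}g^\alpha=(2^{2-\alpha}-\alpha)g^\alpha.
\]
The resulting lower bound on $A-B$ is positive when $\delta>\rho_kg$.
\end{proof}

The expansion in Eq.~\eqref{eq:rhok} follows from $2-2^\alpha=(1-\alpha)\ln4+O((1-\alpha)^2)$ and $2^{2-\alpha}-\alpha=1+O(1-\alpha)$.

\section{The exponent}\label{app:dde}

Since $F$ is Lipschitz, Eq.~\eqref{eq:dde} has a unique solution on $[0,\infty)$. It depends continuously on $c$, uniformly on bounded intervals.

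\begin{proposition}\label{prop:dde}
For $\frac12<c<c_*$, the function $v$ has a first zero $S=1+\beta(c)$. On $[0,S]$, the function $w=-v'$ is positive, Lipschitz, nonincreasing and at most $\frac12$. The function $\beta$ is continuous and satisfies $\beta(c)\ge4c-1$. Its limits at $\frac12$ and $c_*$ are $1$ and $\infty$.
\end{proposition}

\begin{proof}
Put $\lambda=1/(2c)\in(\ln2,1)$. For $b>0$ we have $F(e^b,1)\ge b/\ln2$. Indeed, $(e^b-1)/b$ is increasing, $e^b/(2b)$ is decreasing on $(0,1]$, and both equal $1/\ln2$ at $b=\ln2$.

Suppose $v>0$ everywhere. Then $v$ decreases and $w/v\ge\lambda/2$. If eventually $w/v\ge b$, then eventually $v(t-1)\ge e^bv(t)$, and hence $w/v\ge b\lambda/\ln2$. Iteration gives $w/v\to\infty$. However, integrating $w(z)\ge\lambda v(z-1)/2$ over $[t,t+\frac12]$ gives $v(t)\ge\lambda v(t-\frac12)/4$ for all $t\ge1$. This is a contradiction, so $S$ exists.

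On $[0,1]$ we have $w=\lambda/2$, and the two formulas for $w$ agree at $t=1$. On $[1,S]$ we have $w(t)\ge\lambda v(t-1)/2>0$. Thus $w$ is positive and Lipschitz. Differentiating the two branches of $F$ gives, for almost every $t\in[1,S]$,
\[
w'(t)\le\lambda\,\big(w(t)-w(t-1)\big)_+.
\]
The essential supremum of $(w')_+$ on $[0,S]$ is therefore at most $\lambda$ times itself, so it is zero. Hence $w$ is nonincreasing, $w\le\lambda/2$, and $S\ge2/\lambda=4c$.

Since $v$ changes sign at $S$, the first zero is continuous in $c$. At $c=\frac12$ the solution is $1-t/2$, which gives the first limit.

At $c=c_*$ we have $\lambda=\ln2$, and $w<\lambda v$ on $[0,1]$. Suppose equality first occurs at $t$. Then $2^zv(z)$ strictly increases on $[0,t]$, so $v(t-1)<2v(t)$. Eq.~\eqref{eq:dde} then gives $w(t)<\lambda v(t)$, a contradiction. Thus $v(t)\ge2^{-t}$ for all $t$, and continuous dependence gives the second limit.
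\end{proof}

\section{An ordering for intermediate factors}\label{app:upper}

\begin{proposition}\label{prop:upper}
Fix $\frac12<c<c_*$. There is a random ordering of variables with at most $k$ levels, computed from their marginals, that reverses each $(c\log_2k)$-arrow with probability at most $k^{-\beta(c)+o(1)}$, uniformly over arrows.
\end{proposition}

\begin{proof}
Fix $c'\in(\frac12,c)$ and $\zeta\in(0,\frac14)$. Let $v,w,S$ correspond to $c'$, and put $L=\ln k$. For $\sigma>0$, define
\[
\phi(p)=\int_0^S\min(p,\sigma k^t)\,w(t)\,dt,\qquad\Phi_\sigma(X)=\sum_i\phi(p_i).
\]
Then $\phi'(p)=\bar v(\log_k(p/\sigma))$, where $\bar v$ equals $v$ on $[0,S]$, 1 to the left, and 0 to the right. This function is nonincreasing and 1-Lipschitz. From $\phi(p)=p\int_0^1\phi'(pz)\,dz$ we obtain
\begin{equation}\label{eq:phi}
\phi(p)\le p,\qquad\phi(p)\le p\,(\phi'(p)+1/L).
\end{equation}

Consider an arrow, so that $g<\delta\ln4/(2cL)$. Lemma~\ref{lem:split} gives $\Phi_\sigma(Y)-\Phi_\sigma(X)\le\eta\le\delta$ for every $\sigma$. We claim that, for large $k$,
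\begin{equation}\label{eq:window}
\Phi_\sigma(X)-\Phi_\sigma(Y)\ge\delta/L^2\quad\text{whenever}\quad t:=\log_k(\delta/\sigma)\in[1+\zeta,\,S-\zeta].
\end{equation}
All $o(1)$ terms below are uniform in $\sigma$ and the table.

\emph{The term $A$.} Put $K(x,y,z)=\min(x,z)+\min(y,z)-\min(x+y,z)$. This is nondecreasing in $x$, lies in $[0,z]$, and vanishes for $z\ge x+y$. Direct integration and Lemma~\ref{lem:merge} give
\[
\int_0^\infty K(x,y,z)\,\frac{dz}{z}=(x+y)\ln(x+y)-x\ln x-y\ln y\ge H(x,y)\ln4.
\]
For a pair from Lemma~\ref{lem:split}, set $x'=\min(x,Ly)$. Then $H(x',y)\ge H(x,y)L/(L+1)$ and $x'+y\le(L+1)\delta\le\sigma k^S$. Since $w$ is nonincreasing and Lipschitz,
\begin{align*}
\phi(x)+\phi(y)-\phi(x+y)
&\ge\frac1L\int_\sigma^{\sigma k^S}K(x',y,z)\,w\big(\log_k(z/\sigma)\big)\frac{dz}z\\
&\ge\frac{w(t)-o(1)}L\,\big(H(x',y)\ln4-\sigma\big).
\end{align*}
Sum over the pairs and use $k\sigma\le\delta k^{-\zeta}$ and $g=o(\delta)$. This gives $A\ge(w(t)-o(1))\,\delta\ln4/L$.

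\emph{The term $B$.} If $\eta\le\delta/L^2$, then $B\le\delta/L^2$. Otherwise, Eq.~\eqref{eq:phi} gives
\[
B\le\sum_ie_i\,\big[v(t-1)-\phi'(p_i)+o(1)\big].
\]
If $e_i\le p_i/L$, then $e_i\le(\frac12+o(1))\Gamma_i$ by Lemma~\ref{lem:gini}. Row $i$ then contributes at most $\Gamma_i[v(t-1)/2+o(1)]$. If $e_i>p_i/L$, then $p_i\le L\delta$, so $\phi'(p_i)\ge v(t)-o(1)$. Row $i$ then contributes at most $\Gamma_i[v(t-1)-v(t)+o(1)]$. By Eq.~\eqref{eq:dde},
\[
B\le g\,[2c'w(t)+o(1)]\le\Big(\frac{c'}cw(t)+o(1)\Big)\frac{\delta\ln4}L.
\]
Since $c'<c$ and $w(t)\ge w(S)>0$, the claim \eqref{eq:window} follows.

\emph{The ordering.} For $j=0,1,\dots$, put $T_j=2^{-j}$ and $\sigma_j=T_jk^{\zeta-S}$. Draw $U$ uniformly from $[0,1]$. Sort the variables in decreasing lexicographic order of the scores
\[
\big\lfloor2L^2\Phi_{\sigma_j}(X)/T_j+U\big\rfloor,\qquad j=0,1,\dots.
\]
Eq.~\eqref{eq:window} applies when $\delta\le T_j\le\delta k^{\beta(c')-2\zeta}$. At these indices $X$ scores at least as high as $Y$. It scores strictly higher at the index with $\delta\le T_j<2\delta$.

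A reversal therefore requires $Y$ to score higher at some index with $T_j>\delta k^{\beta(c')-2\zeta}$. At each such index this has probability at most $2L^2\delta/T_j$. The sum is at most $4L^2k^{-\beta(c')+2\zeta}$. Let $c'\uparrow c$ and $\zeta\downarrow0$.
\end{proof}

\section{Cycles for intermediate factors}\label{app:lower}

We describe a marginal distribution as a \emph{stock} of blocks and one \emph{reservoir}. Each is one level of the variable. A block of \emph{scale} $\ell$ has weight $2^\ell$, and probabilities are weights divided by a fixed total. A \emph{move} redistributes weight among levels, and so defines a table between the old and new distributions.

The construction finds moves that are arrows and that together replenish every scale. Two lemmas then turn them into a cycle. The first keeps the number of levels small, and the second supplies a joint distribution.

\begin{lemma}\label{lem:schedule}
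Suppose a move of type $a$ removes a vector $\mu_a$ of block counts and adds a vector $\nu_a$. Let integers $x_a\ge0$ satisfy $\sum_ax_a(\nu_a-\mu_a)=0$. Starting from the stock $Q=\sum_a(\mu_a+\nu_a)$, one can perform each type $a$ exactly $x_a$ times and return to $Q$, with the stock never exceeding $2Q$ in any coordinate.
\end{lemma}

\begin{proof}
Perform the $j$th move of type $a$ at time $j/x_a$, breaking ties arbitrarily. At any stage at time $t$, the number $n_a$ already performed lies in $[tx_a-1,\,tx_a]$. The stock is $Q+\sum_a(n_a-tx_a)(\nu_a-\mu_a)$, which lies between $\sum_a\mu_a$ and $2Q$. In particular, the next move is always possible.
\end{proof}

\begin{lemma}\label{lem:close}
Let $N\ge2$, and let $P_1,\dots,P_N$ be probability tables such that the column marginal of $P_t$ is the row marginal of $P_{t+1}$, with indices modulo $N$. For any probability vector $\pi$, there are jointly distributed $X_1,\dots,X_N$ such that both residuals of $(X_{t-1},X_t)$ are within $4\pi_t$ of those of $P_t$.
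\end{lemma}

\begin{proof}
Choose $t$ with probability $\pi_t$. Generate $X_t,X_{t+1},\dots,X_{t+N-1}$ as a Markov chain, using every table except $P_t$. In the resulting mixture, $(X_{t-1},X_t)$ has law $(1-\pi_t)P_t+\pi_tP_t'$ for some probability table $P_t'$. This is within $2\pi_t$ of $P_t$ in $\ell_1$. Apply Lemma~\ref{lem:gini}.
\end{proof}

\begin{proposition}\label{prop:lower}
Fix $\frac12<c<c_*$. For all large $k$, there is a directed cycle of $(c\log_2k)$-arrows on at most $k^{\beta(c)+o(1)}$ variables, each with at most $k$ levels.
\end{proposition}

\begin{proof}
Fix $c'\in(c,c_*)$ and $\zeta\in(0,1)$. Put
\begin{gather*}
m=\lfloor\log_2k-4\log_2\log_2k\rfloor,\qquad h=\lceil2\log_2m\rceil,\qquad d=m+h,\\
J=\Big\lfloor\frac{2^h}{c'm}\Big\rfloor,\qquad\theta=\frac J{2^{h+1}}=\frac{1+o(1)}{2c'm},\qquad W=\lceil(1+\beta(c')+\zeta)m\rceil.
\end{gather*}
We use the scales $0,\dots,W$, and write $\ell^*=\max(\ell,d)$. For large $k$ we have $d<W$.

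\emph{Step 1: the moves.} A \emph{principal move} at scale $\ell<W$ merges $2^{\ell^*-\ell}$ disjoint pairs of blocks of scale $\ell$ into blocks of scale $\ell+1$. Simultaneously, it does one of the following.
\begin{itemize}
\item \emph{Draw:} it takes $J2^{m-1}$ new blocks of scale $\ell^*-d$ from the reservoir.
\item \emph{Split}, allowed only if $\ell\ge d$: it cuts each of $J$ blocks of scale $\ell-h$ into $2^m$ blocks of scale $\ell-d$.
\end{itemize}
In units of weight, each merged pair contributes $2^\ell$ to the backward residual. A draw contributes at most twice the drawn weight to the forward residual, by Lemma~\ref{lem:gini}. A split contributes at most the weight that is cut. Hence
\begin{equation}\label{eq:move}
\text{backward residual}=2^{\ell^*},\qquad\text{forward residual}\le2\theta\,2^{\ell^*}.
\end{equation}

For a principal type $a$, let $D_a\in\mathbb R^{W+1}$ be the change of weight at each scale, divided by $2^{\ell^*+1}$. In terms of unit vectors,
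\[
D_{\rm draw}=\mathbf e_{\ell+1}-\mathbf e_\ell+\tfrac\theta2\,\mathbf e_{\ell^*-d},\qquad
D_{\rm split}=\mathbf e_{\ell+1}-\mathbf e_\ell+\theta\,(\mathbf e_{\ell-d}-\mathbf e_{\ell-h}).
\]

\emph{Step 2: a mixture that replenishes every scale.} Put $C=\lceil\beta(c')\rceil+3$ and $\gamma=m^{-C-4}$. We claim that, for large $k$, some probability vector $y$ makes every coordinate of $\sum_ay_aD_a$ at least $\gamma$.

Otherwise, the minimax theorem gives a probability vector $u=(u_0,\dots,u_W)$ with $\langle u,D_a\rangle\le\gamma$ for all $a$. Equivalently,
\begin{equation}\label{eq:dual}
u_{\ell+1}\le u_\ell-\theta F_\ell(u)+\gamma\qquad(0\le\ell<W),
\end{equation}
where $F_\ell(u)=u_0/2$ for $\ell<d$ and $F_\ell(u)=F(u_{\ell-d},u_{\ell-h})$ for $\ell\ge d$.

Since $u_{\ell+1}\le u_\ell+\gamma$, we have $u_0\ge1/(W+1)-W\gamma\ge1/(2W+2)$. Since $u_{\ell+1}\ge0$, Eq.~\eqref{eq:dual} also gives
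\[
u_{\max(\ell-d,0)}+\gamma\le(3/\theta)(u_\ell+\gamma).
\]
At most $C$ iterations reach index 0. Thus $u_\ell+\gamma\ge(\theta/3)^Cu_0$, which is at least a constant times $m^{-C-1}$. For large $k$ it follows that $u_\ell\ge m^2\gamma>0$ for all $\ell<W$. Therefore
\[
u_{\ell+1}\le(1+m^{-2})u_\ell-\theta F_\ell(u).
\]

Define $V_0=1$ and $V_{\ell+1}=(1+m^{-2})V_\ell-\theta F_\ell(V)$. We show by induction that $V_\ell>0$ and that $r_\ell=u_\ell/V_\ell$ is nonincreasing, for $\ell<W$. Assume this up to $\ell$. The function $F$ is positively homogeneous and nondecreasing in its first argument. So for $\ell\ge d$,
\[
F_\ell(u)\ge r_{\ell-h}F_\ell(V)\ge r_\ell F_\ell(V).
\]
For $\ell<d$ the same conclusion follows from $r_0\ge r_\ell$. Hence $u_{\ell+1}\le r_\ell V_{\ell+1}$. When $\ell+1<W$, the left side is positive, which completes the induction.

Finally, $V_{\lfloor tm\rfloor}$ converges, uniformly on bounded intervals, to the solution $v$ of Eq.~\eqref{eq:dde} for $c'$. Indeed, each step multiplies $\max_{j\le\ell}|V_j|$ by at most $1+O(1/m)$. On bounded intervals, the linear interpolants are thus uniformly bounded and uniformly Lipschitz. Since $d/m\to1$, $h/m\to0$ and $m\theta\to1/(2c')$, every subsequential limit solves the integral form of Eq.~\eqref{eq:dde}. It equals $v$ by uniqueness.

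It follows that $v\ge0$ on $[0,1+\beta(c')+\zeta)$. But $v$ changes sign at $1+\beta(c')$, by Proposition~\ref{prop:dde}. This contradiction proves the claim.

\emph{Step 3: integer multiplicities.} Put $M=m^22^W/\gamma$. Use a principal type $a$ at scale $\ell_a$ exactly $x_a=\lceil My_a/2^{\ell_a^*+1}\rceil$ times. There are at most $2W$ such types, and $\|D_a\|_\infty\le2$. The net gain of weight at every scale is therefore at least $M\gamma-4W2^W>0$. Also,
\[
\Sigma:=\sum_ax_a2^{\ell_a^*}\in[M/2,\,M].
\]
So there are at most $M/2^d$ principal moves. The total surplus equals the weight drawn, which is at most $M$.

Remove the surplus by \emph{return moves}, which merge blocks into the reservoir. At scale $\ell$, use full batches of $2^{\ell^*-\ell}$ blocks and at most one smaller nonempty batch. A return move has zero forward residual and positive backward residual. Each full batch weighs at least $2^d$, so the total number of moves is
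\[
N\le2M/2^d+W+1\le2^{W-m}m^{O(1)}=k^{\beta(c')+\zeta+o(1)}.
\]

\emph{Step 4: the number of levels.} The moves now balance exactly, and there are at most $4(W+1)$ types. For each type, the removed and added blocks together number at most $2^{d+3}$ and weigh at most $2^{W+2}$. Lemma~\ref{lem:schedule} gives a closed schedule whose stock has at most
\[
8(W+1)2^{d+3}=O(m^32^m)=o(k)
\]
blocks, and weight at most $32(W+1)2^W$. Take the total weight to be $Z=64(W+1)2^W$, so that the reservoir is never exhausted. Label the final blocks as the initial blocks of the same scales. We obtain $N$ probability tables with at most $k$ levels and cyclically matching marginals.

\emph{Step 5: the joint distribution.} Apply Lemma~\ref{lem:close}, with $\pi_t=2^{\ell^*}/\Sigma$ for a principal move at scale $\ell$ and $\pi_t=0$ for a return move. Return moves keep their residuals, so they are $\rho$-arrows for every $\rho$. The residuals of a principal move change, in units of weight, by at most
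\[
4Z\pi_t\le\frac{8Z}M\,2^{\ell^*}=o(\theta)\,2^{\ell^*}.
\]
By Eq.~\eqref{eq:move}, its backward residual exceeds its forward residual by a factor of at least
\[
\frac{1-o(1)}{2\theta}=(c'-o(1))\log_2k>c\log_2k.
\]
All $N$ consecutive pairs are therefore arrows. Let $c'\downarrow c$ and $\zeta\downarrow0$.
\end{proof}

\begin{theorem}\label{thm:mid}
For fixed $\frac12<c<c_*$, as $k\to\infty$,
\[
\varepsilon_k(c\log_2k)=k^{-\beta(c)+o(1)}.
\]
The shortest directed cycle of $(c\log_2k)$-arrows among variables with at most $k$ levels has length $k^{\beta(c)+o(1)}$.
\end{theorem}

\begin{proof}
Averaging Proposition~\ref{prop:upper} over the arrows of a network gives the upper bound on the rate. A cycle of length $N$ forces a rate of at least $1/N$, so every cycle has length at least $k^{\beta(c)-o(1)}$. Proposition~\ref{prop:lower} supplies both matching bounds.
\end{proof}

\begin{corollary}
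The supremum of the factors $\rho$ for which variables with at most $k$ levels can form a directed cycle of $\rho$-arrows is $(1+o(1))\log_2k/\ln4$ as $k\to\infty$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:large} bounds the supremum by $\rho_k$. Theorem~\ref{thm:mid} gives cycles for every fixed $c\in(\frac12,c_*)$ and all large $k$.
\end{proof}

\end{document}
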